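\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title[A Short Proof for a Universal Method]{A Short Convergence Proof for a Universal Method for Relatively Smooth and Relatively Lipschitz Continuous Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Relative smoothness and relative Lipschitz continuity extend gradient-type methods beyond the classical Lipschitz assumptions. Stonyakin, Alkousa, Titov, Savchuk and Gasnikov united the two conditions in the class of $(\alpha,L,\delta)$-relatively smooth functions and stated a complexity theorem for a universal method on this class. We prove this theorem in a few lines, with the same hypotheses and constants, after one change in the method: the exit criterion and the output use the better of two consecutive iterates. The criterion then holds by the definition of the class, and the main step of the earlier proof disappears. Some change is necessary, since one-dimensional examples show that the statement is false for the original method. For the original method we prove a corrected estimate, which keeps the stated constants for relatively smooth and for relatively Lipschitz continuous functions.
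\end{abstract}

\maketitle

\section{Introduction}

Gradient-type methods are the usual tool for convex problems of large dimension, and over the last decade their theory has moved well beyond the classical Lipschitz assumptions. Relative smoothness \cite{BBT,LFN} replaces the squared norm in the descent lemma by a Bregman divergence, and leads to the complexity estimate $O(\frac1\varepsilon)$ for accuracy $\varepsilon$ in the objective. Its nonsmooth counterpart, relative Lipschitz continuity \cite{Lu}, leads to the estimate $O(\frac{1}{\varepsilon^2})$.

The authors of \cite{Source} placed both conditions in the single class of $(\alpha,L,\delta)$-relatively smooth functions (Definition \ref{def_class}). For the problem
\begin{equation}\label{problem}
\min_{x\in Q} f(x)
\end{equation}
they proposed a universal method, in the sense of Nesterov \cite{Nesterov}, which does not need to know the parameters of the class. Their main result \cite[Theorem 5.2]{Source} states that for $\delta\leqslant\frac{3\varepsilon}{4}$ the method finds an $\varepsilon$-solution within $\lceil 8LR^2/\varepsilon\rceil$ iterations. Here $R^2$ bounds the divergence between a solution and the starting point.

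The accuracy of the output follows from a classical telescoping argument. The real work is to show that the line search accepts every trial constant that is at least $L$. The obstacle is a reverse divergence $V(x_k,x_{k+1})$ in the available upper bound for $f(x_{k+1})$. In \cite[Appendix D]{Source}, the optimality condition of the subproblem is used to derive an approximate descent inequality. This is combined with the upper bound, with weights $\alpha$ and $1-\alpha$, to cancel the reverse divergence, and the second inequality in the definition of the class is then applied. The shortest version of this argument that we know is \cite[Remark 1]{Savchuk}, written for $\alpha=1$ and an accelerated method. It also passes through approximate descent, and it needs the tolerance $2\delta$.

In this paper we remove that step. Each of the two inequalities defining the class already compares a value of $f$ with the model that the method minimizes. For $\alpha=0$ the first one bounds $f(x_{k+1})$, and for $\alpha>0$ the second one bounds $f(x_k)$. The telescoping argument works equally well with either point. So it is enough to test, and to average, the better of the two. The reverse divergence never appears, and no further oracle calls are needed.

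We stress that this modifies the method of \cite{Source}, and that the theorem cannot be proved as stated without a modification. The last display in part 2 of \cite[Appendix D]{Source} has $\alpha\delta$ where the computation gives $(1+\alpha)\delta$. The loss is real: under the stated hypotheses the original line search can run forever.

Our ingredients have precedents. The line search is that of \cite{Nesterov}, in the relative form of \cite{Inexact}, and the three-point inequality is due to Chen and Teboulle \cite{CT}. The idea of testing the model against the best of several points, kept separately from the prox-center, is used in the Euclidean proximal bundle methods of \cite{LM,GLM}. It is also known that the relatively smooth analysis controls $f(x_{k+1})$, while the relatively Lipschitz one controls $f(x_k)$. See, for instance, \cite[Theorems 6 and 8]{Kunstner}, where a method that uses the optimal value of \eqref{problem} is shown to adapt to both classes. Another adaptive method for both classes is given in \cite{AM}. What we add is the observation that, with the pair $x_k,x_{k+1}$, the exit criterion is a restatement of the hypothesis.

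Three sections follow the introduction. Sect.~\ref{sec_basic} fixes the notation. Sect.~\ref{sec_univ} contains the method and the two theorems, whose proofs are in the appendices. Sect.~\ref{sec_examples} contains the counterexamples.

Our contributions are the following.
\begin{itemize}
\item We give a short proof of all the assertions of \cite[Theorem 5.2]{Source}, with unchanged hypotheses and constants, for the method that uses the better of two consecutive iterates (Theorem \ref{thm_main}).
\item With one more inequality we obtain a corrected theorem for the original method (Theorem \ref{thm_original}).
\item We show by examples that, for the original method, neither iteration bound of \cite[Theorem 5.2]{Source} holds in the stated generality.
\end{itemize}

\section{Basic definitions and notations}\label{sec_basic}

Throughout, $Q$ is a closed convex subset of a finite-dimensional real vector space. The function $f:Q\to\mathbb{R}$ is convex, has a minimizer $x_*$, and has a subgradient $\nabla f(x)$ at each $x\in Q$. A convex, continuously differentiable function $d:Q\to\mathbb{R}$ generates the Bregman divergence
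$$
V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle\geqslant0.
$$
As in \cite{Source}, we do not ask that $d$ be strictly convex, and we assume that the subproblems of the method have solutions.

\begin{definition}[\cite{Source}]\label{def_class}
Let $\alpha\in[0,1]$, $L>0$ and $\delta\geqslant0$. The function $f$ is \emph{$(\alpha,L,\delta)$-relatively smooth} if, for all $x,y\in Q$ and all subgradients $\nabla f(x)$,
\begin{gather}
f(y)\leqslant f(x)+\langle\nabla f(x),y-x\rangle+LV(y,x)+\alpha LV(x,y)+\delta,\label{first}\\
\alpha\bigl(\langle\nabla f(x),y-x\rangle+LV(y,x)+\delta\bigr)\geqslant0.\label{second}
\end{gather}
\end{definition}

Ordinary relative smoothness is the case $\alpha=\delta=0$.

\begin{definition}[\cite{Lu,Source}]
The function $f$ is \emph{$M$-relatively Lipschitz continuous}, where $M>0$, if $\langle\nabla f(x),x-y\rangle\leqslant M\sqrt{2V(y,x)}$ for all $x,y\in Q$ and all subgradients $\nabla f(x)$.
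\end{definition}

As observed in \cite{Source}, such a function is $\bigl(1,\frac{2M^2}{\varepsilon},\frac\varepsilon2\bigr)$-relatively smooth for every $\varepsilon>0$. To see this, put $L=\frac{2M^2}{\varepsilon}$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{lip}
\langle\nabla f(x),x-y\rangle\leqslant LV(y,x)+\frac\varepsilon4,
\end{equation}
and hence \eqref{second}. Exchanging $x$ and $y$ and using convexity, we get $f(y)-f(x)\leqslant LV(x,y)+\frac\varepsilon4$. Adding this to \eqref{lip} gives \eqref{first}.

Our only tool is the three-point inequality \cite{CT}. Let $m$ be the sum of an affine function and $Hd$, where $H>0$, and let $y$ minimize $m$ over $Q$. Then
\begin{equation}\label{three}
m(y)+HV(x,y)\leqslant m(x)\quad\forall x\in Q.
\end{equation}
Indeed, the right side minus the left side equals $\langle\nabla m(y),x-y\rangle$, which is nonnegative at a minimizer.

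\section{Universal Method for Relatively Smooth and Relatively Lipschitz Continuous Problems}\label{sec_univ}

The method for problem \eqref{problem} is Algorithm \ref{alg}.

\begin{algorithm}[!ht]
\caption{Universal Method with the Better of Two Iterates.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\varepsilon>0$, $x_0\in Q$, $L_0>0$, $R>0$ with $V(x_*,x_0)\leqslant R^2$; $k=0$, $S_0=0$.
\STATE Put $L_{k+1}=L_k/2$.
\STATE Find a minimizer $x_{k+1}$ over $Q$ of the model
$$
m_k(x)=f(x_k)+\langle\nabla f(x_k),x-x_k\rangle+L_{k+1}V(x,x_k).
$$
\STATE Put $z_k=x_{k+1}$ if $f(x_{k+1})\leqslant f(x_k)$, and $z_k=x_k$ otherwise.
\STATE Check the exit criterion
\begin{equation}\label{test}
f(z_k)\leqslant m_k(x_{k+1})+\frac{3\varepsilon}{4}.
\end{equation}
If it fails, double $L_{k+1}$ and return to item 2.
\STATE Put $S_{k+1}=S_k+1/L_{k+1}$ and increase $k$ by one. If $S_k\geqslant 4R^2/\varepsilon$, stop with $N=k$. Otherwise return to item 1.
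\ENSURE $\widehat x=\frac{1}{S_N}\sum\limits_{k=0}^{N-1}\frac{z_k}{L_{k+1}}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_main}
Let $f$ be $(\alpha,L,\delta)$-relatively smooth with $\delta\leqslant\frac{3\varepsilon}{4}$, and let $L_0\leqslant2L$. Then Algorithm \ref{alg} stops after at most $\left\lceil\frac{8LR^2}{\varepsilon}\right\rceil$ iterations, and
$$
f(\widehat x)-f(x_*)\leqslant\varepsilon.
$$
In particular, for $(\alpha,L,\delta)=\bigl(1,\frac{2M^2}{\varepsilon},\frac\varepsilon2\bigr)$, which covers every $M$-relatively Lipschitz continuous function, there are at most $\left\lceil\frac{16M^2R^2}{\varepsilon^2}\right\rceil$ iterations.
\end{theorem}

\begin{proof}
See Appendix A.
\end{proof}

By the \emph{original method} we mean Algorithm \ref{alg} with item 3 replaced by $z_k=x_{k+1}$. This is Algorithm 6 of \cite{Source}. One version of \cite{Source} prints a criterion that also contains $V(x_k,x_{k+1})$. The proofs there use the criterion without this term, and Subsec.~\ref{ex_sym} shows that the term cannot be allowed.

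\begin{theorem}\label{thm_original}
Whenever the original method stops, $f(\widehat x)-f(x_*)\leqslant\varepsilon$. Its number of iterations is bounded as follows.
\begin{itemize}
\item[(a)] Let $f$ be $(\alpha,L,\delta)$-relatively smooth, let $\Lambda\geqslant L$ satisfy $\bigl(1+\frac{\alpha L}{\Lambda}\bigr)\delta\leqslant\frac{3\varepsilon}{4}$, and let $L_0\leqslant2\Lambda$. Then the method stops after at most $\left\lceil\frac{8\Lambda R^2}{\varepsilon}\right\rceil$ iterations.
\item[(b)] Let $f$ be $M$-relatively Lipschitz continuous and let $L_0\leqslant\frac{4M^2}{\varepsilon}$. Then the method stops after at most $\left\lceil\frac{16M^2R^2}{\varepsilon^2}\right\rceil$ iterations.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

In (a) one can take $\Lambda=L$ whenever $(1+\alpha)\delta\leqslant\frac{3\varepsilon}{4}$, so nothing is lost for $\alpha=0$. Under the hypothesis $\delta\leqslant\frac{3\varepsilon}{4}$, a suitable $\Lambda$ exists unless $\alpha>0$ and $\delta=\frac{3\varepsilon}{4}$. In that remaining case the original method need not stop (Subsec.~\ref{ex_loop}).

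\begin{remark}
Part 2 of Appendix A applies to any points $z_k\in Q$ that pass \eqref{test}, and with any tolerances $\delta_{k+1}$ in place of $\frac{3\varepsilon}{4}$. It then gives
$$
f(\widehat x)-f(x_*)\leqslant\frac{R^2}{S_N}+\frac{1}{S_N}\sum_{k=0}^{N-1}\frac{\delta_{k+1}}{L_{k+1}}.
$$
For $z_k=x_{k+1}$ this is the accuracy estimate of \cite[Theorem 5.1]{Source}, for the method with adaptation to inexactness.
\end{remark}

\begin{remark}
The proof bounds a weighted mean of the values $f(z_k)$. Hence both theorems also hold if the output is the best of $x_0,\ldots,x_N$, an option mentioned in \cite[Remark 5.3]{Source}. With this output, the two methods differ only in the left side of \eqref{test}.
\end{remark}

\section{Counterexamples for the Original Method}\label{sec_examples}

The examples below explain why the statement in \cite{Source} has to be adjusted. They are not used in the proofs. In all of them $Q=\mathbb{R}$, $x_*=0$, and $H$ denotes a trial value of $L_1$.

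\subsection{The Line Search Need Not Terminate}\label{ex_loop}
Let $f(x)=|x|$ and $d(x)=\frac12\operatorname{dist}\bigl(x,[-\frac12,1]\bigr)^2$. We claim that $f$ is $(1,2,2)$-relatively smooth. It is then also $(\alpha,\frac2\alpha,2)$-relatively smooth for every $\alpha\in(0,1]$.

The quantity $f(y)-f(x)-\nabla f(x)(y-x)=|y|-\nabla f(x)y$ vanishes if $xy>0$, and is always at most $2|y|$. So \eqref{first} needs checking only for $xy\leqslant0$ and $|y|>1$. There it follows from
$$
V(y,x)+V(x,y)=\bigl(d'(y)-d'(x)\bigr)(y-x)\geqslant|y|-1.
$$
Next, put $r=\max\{|y-x|-\frac32,0\}$. Integrating $|d'(t)-d'(x)|\geqslant\max\{|t-x|-\frac32,0\}$ between $x$ and $y$ gives $2V(y,x)\geqslant r^2$. Hence
$$
|y-x|\leqslant r+\tfrac32\leqslant r^2+2\leqslant2V(y,x)+2,
$$
which proves \eqref{second}.

Take $x_0=-\frac12$ and $\varepsilon=\frac83$, so that $\delta=2=\frac{3\varepsilon}{4}$. The model $m_0(x)=-x+Hd(x)$ has the unique minimizer $x_1=1+\frac1H$, and
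$$
f(x_1)-m_0(x_1)=2+\frac{3}{2H}>\frac{3\varepsilon}{4}\quad\text{for every }H>0.
$$
Thus the original method never completes its first iteration.

\subsection{The Bounds Can Fail for $\delta=\varepsilon/2$}
Let $d(x)=\frac12x^2$, $f(x)=\max\{\frac43x,-\frac23x\}$, $\varepsilon=2$ and $M=1$, so that $\bigl(1,\frac{2M^2}{\varepsilon},\frac\varepsilon2\bigr)=(1,1,1)$. With $t=|y-x|$, conditions \eqref{first} and \eqref{second} for these parameters follow from $2t\leqslant t^2+1$ and $\frac43t\leqslant\frac12t^2+1$.

Take $x_0=\frac1{40}$, $R=\frac12$ and $L_0=\frac{10}{9}$. For the first two trials, $H=\frac59$ and $H=\frac{10}{9}$, we have $x_1=x_0-\frac{4}{3H}<0$ and
$$
f(x_1)-m_0(x_1)=\frac{16}{9H}-\frac1{20}>\frac32=\frac{3\varepsilon}{4}.
$$
So $S_1\leqslant\frac9{20}<\frac12=\frac{4R^2}{\varepsilon}$, and the original method needs a second iteration. However, $\frac{8LR^2}{\varepsilon}=\frac{16M^2R^2}{\varepsilon^2}=1$.

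\subsection{The Criterion with Both Divergences}\label{ex_sym}
Suppose that, in the original method, the term $L_{k+1}V(x_k,x_{k+1})$ is added to the right side of \eqref{test}. Let $d(x)=\frac12x^2$ and $f(x)=|x|$, which is $1$-relatively Lipschitz continuous. Take $\varepsilon=1$, $x_0=1$, $R^2=\frac12$ and $L_0=\frac45$.

The first trial $H=\frac25$ gives $x_1=-\frac32$, and both divergences equal $\frac{25}{8}$. The criterion reads $\frac32\leqslant\frac74$, so the trial is accepted. Since $S_1=\frac52\geqslant\frac{4R^2}{\varepsilon}$, the method stops, with $f(\widehat x)-f(x_*)=\frac32>\varepsilon$. The same happens if the two divergences are multiplied instead of added, as a missing plus sign in that version of \cite[Algorithm 6]{Source} would literally prescribe.

\section*{Conclusions}
For an $(\alpha,L,\delta)$-relatively smooth function, the model with constant at least $L$ bounds the objective, up to $\delta$, at one of the two ends of a step. A universal method that uses the better end therefore needs only the three-point inequality for its analysis, and it attains all the estimates stated in \cite[Theorem 5.2]{Source}. The method that always uses the new end attains them for relatively smooth and for relatively Lipschitz continuous functions, but not on the whole class.

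\section*{Appendix A. The proof of Theorem \ref{thm_main}}
\begin{proof}
1) Consider a trial value $L_{k+1}\geqslant L$. Definition \ref{def_class}, with $x=x_k$ and $y=x_{k+1}$, gives
\begin{align*}
f(x_{k+1})&\leqslant m_k(x_{k+1})+\delta&&\text{if }\alpha=0,\text{ by \eqref{first}},\\
f(x_k)&\leqslant m_k(x_{k+1})+\delta&&\text{if }\alpha>0,\text{ by \eqref{second}}.
\end{align*}
In both cases \eqref{test} holds. So every line search ends, and the accepted $L_{k+1}$ is either $L_k/2$ or twice a number smaller than $L$. By induction $L_k\leqslant2L$ for all $k$. Thus $S_k\geqslant\frac{k}{2L}$, and the method stops after at most $\lceil 8LR^2/\varepsilon\rceil$ iterations. Putting $L=2M^2/\varepsilon$ gives the second bound.

2) For an accepted step, apply \eqref{test}, \eqref{three} and the subgradient inequality in turn:
\begin{align*}
f(z_k)-\frac{3\varepsilon}{4}\leqslant m_k(x_{k+1})
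&\leqslant m_k(x_*)-L_{k+1}V(x_*,x_{k+1})\\
&\leqslant f(x_*)+L_{k+1}\bigl(V(x_*,x_k)-V(x_*,x_{k+1})\bigr).
\end{align*}
Divide by $L_{k+1}S_N$ and sum over $k$. By convexity and the stopping rule,
\[
f(\widehat x)-f(x_*)\leqslant\frac1{S_N}\sum_{k=0}^{N-1}\frac{f(z_k)-f(x_*)}{L_{k+1}}\leqslant\frac{R^2}{S_N}+\frac{3\varepsilon}{4}\leqslant\varepsilon.\qedhere
\]
\end{proof}

\section*{Appendix B. The proof of Theorem \ref{thm_original}}
\begin{proof}
Part 2 of Appendix A does not depend on how $z_k$ is chosen, so it proves the accuracy claim.

(a) By the counting in part 1 of Appendix A, it suffices to show that every trial value $L_{k+1}\geqslant\Lambda$ is accepted. If $\alpha>0$, then \eqref{three} at $x=x_k$ and \eqref{second} give
\begin{equation}\label{reverse}
L_{k+1}V(x_k,x_{k+1})\leqslant f(x_k)-m_k(x_{k+1})\leqslant\delta.\tag{B.1}
\end{equation}
Hence, for every $\alpha\in[0,1]$, inequality \eqref{first} yields
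$$
f(x_{k+1})-m_k(x_{k+1})\leqslant\delta+\alpha LV(x_k,x_{k+1})\leqslant\Bigl(1+\frac{\alpha L}{\Lambda}\Bigr)\delta\leqslant\frac{3\varepsilon}{4}.
$$

(b) Take $\alpha=1$, $\Lambda=L=\frac{2M^2}{\varepsilon}$ and $\delta=\frac\varepsilon2$. By \eqref{lip}, the right side of \eqref{reverse} improves to $\frac\varepsilon4$. So for $L_{k+1}\geqslant L$, inequality \eqref{first} gives $f(x_{k+1})-m_k(x_{k+1})\leqslant\frac\varepsilon2+\frac\varepsilon4$, and the same counting applies.
\end{proof}

\end{document}
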